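\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}

\title{Short proofs of corrected existence and approximate controllability results for time-fractional stochastic equations of Navier-Stokes type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the existence and approximate controllability theorems of Chaudhary, Reich and Nieto for an abstract time-fractional stochastic Navier-Stokes equation. Counterexamples show that these theorems do not hold in the generality stated. We derive corrected versions from one elementary convolution lemma. For a time derivative of order greater than $1/2$, a Lipschitz noise coefficient and a drift which is Lipschitz on bounded sets, there is a unique maximal mild solution. Its range of spatial regularity is optimal except possibly for one endpoint. The solution is global if the drift grows at most linearly. If both nonlinearities are bounded and the linear system is approximately controllable, then the reachable states are dense among the $p$-integrable targets which are measurable with respect to the strict past of the final time.
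\end{abstract}

\section{Introduction}

The mathematical study of stochastic Navier-Stokes equations (SNSEs) was initiated by Bensoussan and Temam \cite{BT}. Versions with a fractional time derivative are more recent. Carvalho-Neto and Planas \cite{CP} constructed mild solutions in the deterministic case, Zou and Wang \cite{ZW} considered a fractional stochastic Burgers equation, and Saucedo \cite{Sau} studied local well-posedness of fractional SNSEs on the torus.

Chaudhary, Reich and Nieto \cite{CRN} added a control to this model. After the Helmholtz projection, their equation reads
\begin{equation}\label{eq}
{}^CD^\eta z(t)=-A^{\alpha/2}z(t)+G(z(t))+Cv(t)+\hbar(t,z(t))\frac{dW(t)}{dt},\quad t\in(0,T],\qquad z(0)=z_0.
\end{equation}
Here ${}^CD^\eta$ is the Caputo derivative of order $\eta\in(0,1)$, $A$ is the Stokes operator on the space $H$ of solenoidal fields, $\alpha\in(1,2)$, and $v$ is the control. They assume that $G:H\to H^{-1}$ comes from a bounded bilinear map and that $\hbar$ is Lipschitz. Their Theorem~1 asserts the existence of a unique global mild solution with $p$-th moments in $H^\beta$, for $p\ge2$, $\eta p\ne1$ and $0\le\beta<\alpha$. Their Theorem~2 asserts approximate controllability when $G$ and $\hbar$ are uniformly bounded and the linear system is approximately controllable.

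These statements cannot be proved as printed. The convective term itself does not satisfy the hypothesis on $G$ in dimensions two and three, so the theorems must be read as results about an abstract $G$. In that reading, both fail for $\eta\le1/2$. The existence theorem also fails for large $\beta$, and a quadratic $G$ can cause blow-up. All this is shown in Section~\ref{sec:ex}. We therefore work in the range
\begin{equation}\label{range}
\frac12<\eta<1,\qquad 0\le\beta<\min\Big\{\alpha-1,\ \alpha-\frac{\alpha}{2\eta}\Big\}.
\end{equation}
In this range, Theorem~\ref{T1} gives a unique maximal solution under the hypotheses of \cite{CRN}. If $G$ grows at most linearly, this solution is global and has the asserted moments. Theorem~\ref{T2} gives the whole controllability theorem of \cite{CRN} for $\eta>1/2$, together with its converse. We do not treat the endpoint $\beta=\alpha-1$, nor global solvability for quadratic terms with extra structure such as conservation of energy.

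The argument in \cite{CRN} inserts into \eqref{eq} a feedback built from a regularized Gramian and a martingale representation of the target. It then solves the closed-loop equation and passes to a limit by compactness. None of these steps is needed here. We solve \eqref{eq} for an arbitrary control, and one weighted inequality gives existence, uniqueness and the moment bound. For controllability, we observe that a control acting only after time $s$ changes the final state by its linear response, up to an error $O((T-s)^\gamma)$, $\gamma>0$, which does not depend on the control. The logical structure is simply
\[
\text{Lemma \ref{L1}}\ \longrightarrow\ \text{Lemma \ref{L2}}\ \longrightarrow\ \text{Theorem \ref{T1}}\ \longrightarrow\ \text{Theorem \ref{T2}}.
\]

Several of the ideas are known. The closest existence theory is that of Zhang \cite{Zh}, who constructs maximal solutions of singular stochastic Volterra equations by localization. We follow that scheme, but replace its resolvent kernels and Gronwall lemma by a weighted norm. This device is due to Bielecki \cite{Bi}, and Doan et al.\ \cite{Do} used a version of it for Caputo stochastic equations. The threshold $\eta=1/2$ is also known; see Lototsky and Rozovsky \cite{LR} and Saucedo \cite{Sau}.

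Steering only on a short final interval is the method of Bashirov and Ghahramanlou \cite{BG1,BG2}. It is also used by Henr\'iquez and Pinaud \cite{HP}, who credit earlier work of Wang. In its usual form, the method restarts the linear system at a late time and steers it by a Gramian formula. An equation with memory cannot be restarted from its current state, and we subtract the uncontrolled solution instead. Mahmudov \cite{Ma} related stochastic to deterministic linear controllability; here the density of simple functions suffices for that step. For the use of analyticity in time in fractional control, see Fujishiro and Yamamoto \cite{FY}.

\section{Notations and preliminaries}

Fix $T>0$, $p\ge2$ and $\alpha\in(1,2)$. Let $H$ be an infinite-dimensional separable real Hilbert space, and let $A$ be a positive self-adjoint operator on $H$ with compact inverse. Choose an orthonormal basis with $A^{\alpha/2}e_m=\lambda_me_m$ and $0<\lambda_1\le\lambda_2\le\cdots$. For $s\in\mathbb R$, let $H^s$ be the Hilbert space with norm $\|x\|_s=\|A^{s/2}x\|$. The letter $c$ denotes positive constants which may change from line to line.

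Let $(\Sigma,\mu,\{\mu_t\},\mathcal P)$ be a filtered probability space satisfying the usual conditions, and let $\mu_{T-}$ be the $\sigma$-field generated by $\bigcup_{t<T}\mu_t$. Let $W$ be a Wiener process for this filtration with trace-class covariance $Q\ne0$. We write $L_0^2$ for the Hilbert-Schmidt operators from $Q^{1/2}H$ to $H$. The initial value $z_0$ is $\mu_0$-measurable. The operator $C$ is bounded and linear from a separable Hilbert space $U$ to $H$. The set $U_{ad}$ consists of the progressively measurable $U$-valued processes with $E\int_0^T\|v\|^p\,dt<\infty$.

We use two standard results \cite{DZ}. The first is the Burkholder-Davis-Gundy inequality, combined with Minkowski's inequality. For $q\ge2$ and a progressively measurable process $\chi$ of Hilbert-Schmidt operators, it gives
\begin{equation}\label{bdg}
\Big\|\int_0^t\chi\,dW\Big\|_{L^q(\Sigma)}\le c_q\Big(\int_0^t\|\chi(r)\|_{L^q(\Sigma)}^2\,dr\Big)^{1/2}.
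\end{equation}
The second is Kolmogorov's criterion: if $\|X(t)-X(s)\|_{L^q(\Sigma)}\le c|t-s|^\gamma$ with $q\gamma>1$, then $X$ has a continuous version.

The Mainardi function $\xi$ of order $\eta$ is a probability density on $(0,\infty)$ with finite mean \cite{MMP}. We need no other property of it. As in \cite{CRN,ZW}, put
\[
M_\eta(t)=\int_0^\infty\xi(s)e^{-st^\eta A^{\alpha/2}}ds,\qquad
M_{\eta,\eta}(t)=\int_0^\infty\eta s\,\xi(s)e^{-st^\eta A^{\alpha/2}}ds,
\]
and let $K(t)=t^{\eta-1}M_{\eta,\eta}(t)$. Then $K(t)e_m=k_m(t)e_m$, where
\[
k_m(t)=t^{\eta-1}\phi(\lambda_mt^\eta),\qquad \phi(x)=\int_0^\infty\eta s\,\xi(s)e^{-sx}ds .
\]
The function $\phi$ is positive and decreasing on $[0,\infty)$. It is bounded and holomorphic in the right half-plane.

For a process $F=(g,h)$ with values in $Y=H^{-1}\times L_0^2$, set
\[
\I F(t)=\int_0^tK(t-r)g(r)\,dr+\int_0^tK(t-r)h(r)\,dW(r).
\]
We also write
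\[
N(z)(t)=\big(G(z(t)),\hbar(t,z(t))\big),\quad L_tv=\int_0^tK(t-r)Cv(r)\,dr,\quad f(t)=M_\eta(t)z_0+L_tv.
\]
The mild form of \eqref{eq} is then
\begin{equation}\label{mild}
z=f+\I N(z).
\end{equation}
Identities between processes are meant almost surely for each $t\in[0,T]$.

Stopping times take values in $[0,T]\cup\{\infty\}$, with $\inf\emptyset=\infty$. We let $\one_\sigma(t)$ be the indicator of $\{t<\sigma\}$. The stopping property of the It\^o integral, applied with $t$ fixed, gives
\begin{equation}\label{loc}
\one_\sigma\,\I F=\one_\sigma\,\I(\one_\sigma F).
\end{equation}

\begin{definition}
Let $\tau$ be a stopping time. Let $z(t)$, defined for $t\in[0,T]$ with $t<\tau$, be adapted and continuous in $H^\beta$. Put $\tau_n=\tau\wedge\inf\{t:\|z(t)\|\ge n\}$. We call $z$ a \emph{mild solution up to $\tau$} if, for all $n$,
\begin{equation}\label{local}
\one_{\tau_n}z=\one_{\tau_n}\big(f+\I(\one_{\tau_n}N(z))\big).
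\end{equation}
It is \emph{global} if $\tau=\infty$, in which case \eqref{local} amounts to \eqref{mild}.
\end{definition}

By continuity, $\one_{\tau_n}\uparrow\one_\tau$. By \eqref{loc}, equation \eqref{local} remains true with any smaller stopping time in place of $\tau_n$.

\begin{definition}
The \emph{reachable set} $\mathcal R$ consists of the final values $z(T)$ of global mild solutions with $v\in U_{ad}$. Equation \eqref{eq} is \emph{approximately controllable} if $\overline{\mathcal R}=L^p(\Sigma,H)$.
\end{definition}

Under \eqref{range}, the number
\begin{equation}\label{gamma}
\gamma=\min\Big\{\frac{\eta(\alpha-1-\beta)}{\alpha},\ \frac{\eta(\alpha-\beta)}{\alpha}-\frac12\Big\}
\end{equation}
lies in $(0,1/2)$. Let $|\cdot|_1$ be the operator norm from $H^{-1}$ to $H^\beta$, and $|\cdot|_2$ the operator norm from $H$ to $H^\beta$.

\begin{lemma}\label{L1}
Assume \eqref{range}. For $j=1,2$ and $0<u\le u+\delta\le T$,
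\[
|K(u)|_j\le c\,u^{\gamma-1/j},\qquad |K(u+\delta)-K(u)|_j\le c\min\{1,\delta/u\}\,u^{\gamma-1/j}.
\]
\end{lemma}

\begin{proof}
Since $(1+y)e^{-y}\le\min\{1,2/y\}$ for $y>0$, we have
\[
\phi(x)+x|\phi'(x)|\le c\min\{1,1/x\}\le c\,x^{-\theta},\qquad x>0,\quad 0\le\theta\le1.
\]
Hence $\lambda_m^\theta\big(k_m(u)+u|k_m'(u)|\big)\le c\,u^{\eta(1-\theta)-1}$, uniformly in $m$. Take $\theta=(\beta+1)/\alpha$ if $j=1$, and $\theta=\beta/\alpha$ if $j=2$. Then $|K(u)|_j=\sup_m\lambda_m^\theta k_m(u)$ and $\eta(1-\theta)-1\ge\gamma-1/j$. This proves the first bound. The second follows from the triangle inequality when $\delta\ge u$, and from the mean value theorem when $\delta<u$.
\end{proof}

\section{Existence and Controllability Results}

We consider the following conditions.
\begin{enumerate}
\item[(1)] The map $G:H\to H^{-1}$ is Lipschitz on bounded sets.
\item[(2)] The map $\hbar:[0,T]\times H\to L_0^2$ is measurable, and
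\[
\|\hbar(t,x)\|_{L_0^2}\le c(1+\|x\|),\qquad\|\hbar(t,x)-\hbar(t,y)\|_{L_0^2}\le c\|x-y\|.
\]
\item[(3)] If $x\in H$ and $C^*M_{\eta,\eta}(t)x=0$ for all $t\in(0,T)$, then $x=0$.
\end{enumerate}
Each follows from the condition with the same number in \cite{CRN}. This is clear for (1) and (2). The third condition is used there in the form $\lambda(\lambda I+\Upsilon_0^T)^{-1}\to0$ strongly as $\lambda\downarrow0$, where $\Upsilon_0^Tx=\int_0^TK(t)CC^*M_{\eta,\eta}(t)x\,dt$ for $x\in H$. A vector $x$ as in (3) has $\Upsilon_0^Tx=0$, so $x=\lambda(\lambda I+\Upsilon_0^T)^{-1}x\to0$.

We do not require $G$ to be bilinear. This matters in Theorem~\ref{T2}, because a uniformly bounded bilinear map is zero.

\begin{theorem}\label{T1}
Assume \eqref{range} and conditions $(1)$ and $(2)$. Let $z_0\in L^p(\Sigma,H^\beta)$ and $v\in U_{ad}$.
\begin{enumerate}
\item[(a)] Equation \eqref{eq} has a mild solution $z$ up to a stopping time $\tau>0$ such that $\sup_{t<\tau}\|z(t)\|=\infty$ almost surely on $\{\tau\le T\}$. Every mild solution up to a stopping time is a restriction of $z$.
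\item[(b)] If in addition $\|G(x)\|_{-1}\le c(1+\|x\|)$, then $z$ is global and $\sup_{t\le T}E\|z(t)\|_\beta^p<\infty$.
\end{enumerate}
\end{theorem}

The next lemma supplies the estimates for both theorems. For $q\ge2$ and $\rho\ge0$, put
\[
[X]_{q,\rho}=\sup_{t\le T}e^{-\rho t}\big(E\|X(t)\|^q\big)^{1/q}.
\]
The norm inside is that of $Y$ for integrands, and that of $H^\beta$ otherwise. Different values of $\rho$ give equivalent norms.

\begin{lemma}\label{L2}
Assume \eqref{range}, and let $F$ be progressively measurable with $[F]_{q,0}<\infty$. For $\rho>0$ and $0\le s\le t\le T$,
\begin{align}
[\I F]_{q,\rho}&\le c\,\rho^{-\gamma}[F]_{q,\rho},\label{A}\\
\|\I F(t)-\I F(s)\|_{L^q(\Sigma,H^\beta)}&\le c\,(t-s)^\gamma[F]_{q,0},\label{B}
\end{align}
where $c$ does not depend on $F,\rho,s,t$. In particular, $\I F$ has a continuous version if $q>1/\gamma$. Moreover, for $z_0$ and $v$ as in Theorem~\ref{T1}, the process $f$ is continuous in $H^\beta$ and $[f]_{p,0}<\infty$.
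\end{lemma}

\begin{proof}
Estimate the Lebesgue integral ($j=1$) by Minkowski's inequality and the It\^o integral ($j=2$) by \eqref{bdg}. Lemma~\ref{L1} gives
\[
[\I F]_{q,\rho}\le c\,[F]_{q,\rho}\sum_{j=1}^2\Big(\int_0^\infty e^{-j\rho u}u^{j\gamma-1}du\Big)^{1/j}\le c\,\rho^{-\gamma}[F]_{q,\rho}.
\]
Now let $\delta=t-s$, and split the integrals at $r=s$. The same inequalities bound the left side of \eqref{B} by
\[
c\,[F]_{q,0}\sum_{j=1}^2\Big(\int_0^\delta u^{j\gamma-1}du+\int_0^\infty\min\{1,\delta/u\}^ju^{j\gamma-1}du\Big)^{1/j}\le c\,\delta^\gamma[F]_{q,0}.
\]
The computation for $j=2$, with the Cauchy-Schwarz inequality in place of \eqref{bdg}, gives the pathwise bound $\|L_tv-L_sv\|_\beta\le c\,\delta^\gamma\|v\|_{L^2(0,T;U)}$. Finally, the operators $M_\eta(t)$ have norm at most one on $H^\beta$, and are strongly continuous on $[0,T]$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
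\emph{Uniqueness.} Let $z$ and $z'$ be mild solutions up to $\tau$ and $\tau'$. With $\sigma=\tau_n\wedge\tau_n'$, we have
\[
y:=\one_\sigma(z-z')=\one_\sigma\,\I\big(\one_\sigma(N(z)-N(z'))\big).
\]
The integrand is bounded, and its norm is at most $c_n\|y\|_\beta$. By \eqref{A}, $[y]_{2,\rho}$ is finite and at most $c\,c_n\rho^{-\gamma}[y]_{2,\rho}$. Taking $\rho$ large gives $y=0$. Hence $z=z'$ before $\tau\wedge\tau'$.

\emph{Existence.} Let $\pi_n$ be the nearest point projection of $H$ onto the closed ball of radius $n$. The maps $G\circ\pi_n$ and $\hbar(t,\pi_n\,\cdot)$ are bounded and Lipschitz, uniformly in $t$. By Lemma~\ref{L2}, for large $\rho$ the map
\[
z\mapsto f+\I N(\pi_nz)
\]
is a contraction of the Banach space of progressively measurable $H^\beta$-valued processes with finite norm $[\,\cdot\,]_{2,\rho}$. Its fixed point $z_n$ has a continuous version, because the integrand is bounded.

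By \eqref{loc}, $z_n$ is a mild solution up to $\theta_n=\inf\{t:\|z_n(t)\|\ge n\}$. By uniqueness, $z_n$ and $z_{n+1}$ agree before $\theta_n\wedge\theta_{n+1}$, so continuity forces $\theta_n\le\theta_{n+1}$. Set $\tau=\lim\theta_n$ and $z=z_n$ before $\theta_n$. This is a mild solution up to $\tau$, with $\tau_n=\theta_n$.

If $n>\|z_0\|$, then $\theta_n>0$, and $\sup_{t<\theta_n}\|z(t)\|=n$ on $\{\tau\le T\}$. Thus $\tau>0$, and $z$ is unbounded on $\{\tau\le T\}$. Any other solution agrees with $z$ while both are defined, so it cannot be continuous beyond $\tau$. This proves (a).

\emph{Global existence.} Suppose that $G$ has linear growth. Let $q\ge2$, and let $\sigma$ be a stopping time with $[\one_\sigma f]_{q,0}<\infty$. By \eqref{local} and \eqref{A}, the process $y_n=\one_{\sigma\wedge\tau_n}z$ has finite norm, and
\[
[y_n]_{q,\rho}\le[\one_\sigma f]_{q,\rho}+c\,\rho^{-\gamma}\big(1+[y_n]_{q,\rho}\big),
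\]
with $c$ independent of $n$. Choose $\rho$ with $c\rho^{-\gamma}\le1/2$ and let $n\to\infty$. By monotone convergence,
\begin{equation}\label{apriori}
[\one_{\sigma\wedge\tau}z]_{q,0}<\infty.
\end{equation}
First take $q=2/\gamma$ and $\sigma=\sigma_k=\inf\{t:\|f(t)\|_\beta\ge k\}$. By \eqref{apriori} and Lemma~\ref{L2}, the process $f+\I(\one_{\sigma_k\wedge\tau}N(z))$ has a version which is continuous on all of $[0,T]$. By \eqref{loc} and \eqref{local}, it equals $z$ before $\sigma_k\wedge\tau$. So $z$ has bounded paths on $\{\sigma_k=\infty\}$, and (a) gives $\tau=\infty$ there. Since $f$ is continuous, the union of these events has probability one. Finally, \eqref{apriori} with $\sigma=\infty$ and $q=p$ is the moment bound.
\end{proof}

\begin{rmk}
For $\beta\ge0$ and $\eta\in(0,1)$, condition \eqref{range} says that $\gamma>0$. The integrals produced by H\"older's inequality in \cite{CRN} converge only if $\gamma>1/p$, so \eqref{range} contains all the exponents for which those estimates are valid. The quadratic term is handled there with a contraction constant which depends on the moments of the two processes being compared. Section~\ref{sec:blow} shows that this step cannot be repaired.
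\end{rmk}

\begin{theorem}\label{T2}
Let $1/2<\eta<1$ and $z_0\in L^p(\Sigma,H)$. Assume conditions $(1)$ and $(2)$, and let $G$ and $\hbar$ be uniformly bounded in $H^{-1}$ and $L_0^2$, respectively. Let $X$ be the subspace of $\mu_{T-}$-measurable elements of $L^p(\Sigma,H)$. Then $\overline{\mathcal R}=X$ if and only if condition $(3)$ holds. In particular, if $\mu=\mu_{T-}$, then $(3)$ is equivalent to the approximate controllability of \eqref{eq}.
\end{theorem}

\begin{proof}
Take $\beta=0$, and let $z^v$ be the global solution with control $v$. It is adapted and continuous, so $z^v(T)\in X$. For $0\le s<T$, let $\mathcal U_s$ be the space of bounded admissible controls which vanish on $[0,s]$.

Assume (3). We first show that $L_T\mathcal U_s$ is dense in $X$. Fix $t\in[s,T)$, and suppose that $x\in H$ is orthogonal to $L_Tu$ for every deterministic $u\in\mathcal U_t$. Then, for each $w\in U$, the function
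\[
r\mapsto\langle C^*M_{\eta,\eta}(r)x,w\rangle=\sum_m\phi(\lambda_mr^\eta)\langle x,e_m\rangle\langle Cw,e_m\rangle
\]
vanishes on $(0,T-t)$. It is analytic on $(0,\infty)$, since $\phi$ is bounded and holomorphic in the right half-plane. So it vanishes identically, and (3) gives $x=0$. The vectors $L_Tu$ are therefore dense in $H$.

For such a control $u$ and an event $B\in\mu_t$, the control $1_Bu$ belongs to $\mathcal U_s$, and $L_T(1_Bu)=1_BL_Tu$. Thus the closure of $L_T\mathcal U_s$ contains $1_Bx$ for all $x\in H$ and all $B\in\bigcup_{t<T}\mu_t$. These events form an algebra which generates $\mu_{T-}$, so $L_T\mathcal U_s$ is dense in $X$.

Now let $v\in\mathcal U_s$. Up to time $s$, the process $z^v$ solves the equation with zero control, so it agrees with $z^0$ by uniqueness. Hence $F=N(z^v)-N(z^0)$ vanishes before $s$, and $\I F(s)=0$. Since $F$ is bounded independently of $v$, inequality \eqref{B} gives
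\begin{equation}\label{key}
\|z^v(T)-z^0(T)-L_Tv\|_{L^p(\Sigma,H)}=\|\I F(T)\|_{L^p(\Sigma,H)}\le c\,(T-s)^\gamma,
\end{equation}
with $c$ independent of $v$ and $s$. Given $z_T\in X$ and $\varepsilon>0$, choose $s$ with $c(T-s)^\gamma<\varepsilon$. Then choose $v\in\mathcal U_s$ so that $L_Tv$ is within $\varepsilon$ of $z_T-z^0(T)$. By \eqref{key}, $z^v(T)$ is within $2\varepsilon$ of $z_T$.

Conversely, suppose that (3) fails for some $x\ne0$. Then $\langle L_Tv,x\rangle=0$ for all $v\in U_{ad}$. By \eqref{mild} and \eqref{B}, the variables $\langle z^v(T),x\rangle$ form a bounded subset of $L^p(\Sigma)$. So $\mathcal R$ is not dense in $X$.
\end{proof}

\begin{rmk}
The equality $\mu=\mu_{T-}$ is implicit in \cite{CRN}. There, every $z_T\in L^p(\Sigma,H)$ is written as $Ez_T+\int_0^T\varphi\,dW$, and such a variable is $\mu_{T-}$-measurable. The equality is also necessary for approximate controllability, since $\mathcal R\subset X$.
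\end{rmk}

\begin{rmk}
If $\hbar=0$ and only bounded controls are used, then Theorem~\ref{T1}, with $0\le\beta<\alpha-1$, and Theorem~\ref{T2} hold for every $\eta\in(0,1)$. Indeed, take for $\gamma$ the first entry in \eqref{gamma} and write $L_tv=\I(Cv,0)(t)$. The proofs then use only the case $j=1$ of Lemma~\ref{L1}.
\end{rmk}

\section{Examples}\label{sec:ex}

The first three subsections show why the statements of \cite{CRN} have to be restricted. In each counterexample, $G$ comes from a bounded bilinear map $H\times H\to H^{-1}$, $\hbar$ satisfies (2), and $z_0$ is a multiple of $e_1$. The last subsection concerns the convective term. Below, $\varepsilon>0$ is a common lower bound on $(0,T]$ for the positive decreasing functions $k_1(t)$ and $\langle M_\eta(t)e_1,e_1\rangle$.

\subsection{The order of the time derivative}

Let $\eta\le1/2$, let $z$ be a global mild solution, and put $\psi(r)=\|\hbar(r,z(r))^*e_m\|^2$ for a fixed $m$. For the It\^o integral in \eqref{mild} to exist, we need $\int_0^tk_m(t-r)^2\psi(r)\,dr<\infty$ almost surely. Since $k_m(u)^2\ge c_m/u$ on $(0,T]$ for some $c_m>0$, it follows that
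\[
\frac1\delta\int_{t-\delta}^t\psi(r)\,dr\le\int_{t-\delta}^t\frac{\psi(r)}{t-r}\,dr\to0\qquad\text{as }\delta\downarrow0.
\]
By Fubini's theorem and Lebesgue's differentiation theorem, $\psi=0$ almost everywhere. Thus the noise coefficient vanishes almost everywhere along every solution.

In particular, if $\hbar$ is a nonzero constant, then no control admits a solution. With $G=0$, $z_0=0$ and $C=I$, this contradicts both theorems of \cite{CRN}.

\subsection{The spatial regularity}

First let $\eta>1/2$ and $\beta\ge\alpha-\alpha/(2\eta)$. Take $G=0$, $z_0=0$ and $C=0$. Choose indices $m_i$ so that the numbers $\delta_i=\lambda_{m_i}^{-1/\eta}$ satisfy $\delta_1\le T$ and $\delta_{i+1}\le\delta_i/2$. Let $\hbar\,dW=h(t)\,db(t)$, where $b$ is a standard real Brownian component of $W$. Put $h(T-u)=e_{m_i}$ for $u\in(\delta_i/2,\delta_i]$, and $h=0$ elsewhere. On the $i$-th interval we have $k_{m_i}(u)\ge\phi(1)\delta_i^{\eta-1}$. Therefore
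\[
E\|z(T)\|_\beta^2\ge c\sum_i\lambda_{m_i}^{2\beta/\alpha}\delta_i^{2\eta-1}=c\sum_i\lambda_{m_i}^{2\beta/\alpha-2+1/\eta}=\infty.
\]
The coordinates of $z(T)$ are independent centered Gaussian variables, so $z(T)\notin H^\beta$ almost surely. This also rules out the continuity in $H^\alpha$ which is part of the definition of a solution in \cite{CRN}.

Next let $\beta>\alpha-1$, and pick $g=\sum_{m\ge2}g_me_m\in H^{-1}\setminus H^{\beta-\alpha}$. Take $G(x)=\langle x,e_1\rangle^2g$, $\hbar=0$, $z_0=e_1$ and $C=0$. Any solution of \eqref{mild} has $\langle z(t),e_1\rangle\ge\varepsilon$. Hence, for $m\ge2$,
\[
|\langle z(T),e_m\rangle|\ge\varepsilon^2|g_m|\int_0^Tk_m(u)\,du=\frac{\varepsilon^2|g_m|}{\eta\lambda_m}\int_0^{\lambda_mT^\eta}\phi(x)\,dx\ge c\,\frac{|g_m|}{\lambda_m}.
\]
So $\|z(T)\|_\beta\ge c\|g\|_{\beta-\alpha}=\infty$. The same computation applies to the uniformly bounded map $G(x)=\min\{1,\langle x,e_1\rangle^2\}g$.

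\subsection{Blow-up}\label{sec:blow}

For any $\eta\in(0,1)$, take $G(x)=\langle x,e_1\rangle^2e_1$, $\hbar=0$, $C=0$ and $z_0=ae_1$ with $a>0$. If a global solution exists, then its first coordinate $x(t)$ satisfies
\[
x(t)\ge y(t):=\varepsilon a+\varepsilon\int_0^tx(r)^2dr.
\]
Thus $y'\ge\varepsilon y^2$, and integration gives $\varepsilon T\le1/y(0)=1/(\varepsilon a)$. So there is no global solution when $a>1/(\varepsilon^2T)$. The growth condition in Theorem~\ref{T1}(b) therefore cannot be replaced by the quadratic bound assumed in \cite{CRN}.

\subsection{The convective term}

Let $\mathcal O\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain containing the origin. Let $H$ be the usual space of solenoidal $L^2$ fields, $P$ the Helmholtz projection, $A$ the Stokes operator, and $G(z)=-P(z\cdot\nabla)z$. (For $d=1$, this space is $\{0\}$.)

Choose a smooth, compactly supported solenoidal field $w$ on $\mathbb R^d$ with $\int w_1^2\ne\int w_2^2$. Choose a second such field $\psi$ which equals $(x_1,-x_2,0)$ near the support of $w$, omitting the last component if $d=2$. It can be obtained by cutting off the stream function $x_1x_2$. Set
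\[
w^\delta(x)=\delta^{-d/2}w(x/\delta),\qquad\psi^\delta(x)=\delta^{1-d/2}\psi(x/\delta).
\]
For small $\delta$, both fields are supported in $\mathcal O$, and the norms $\|w^\delta\|$ and $\|\psi^\delta\|_1$ do not depend on $\delta$. However, integration by parts gives
\[
\langle G(w^\delta),\psi^\delta\rangle=\delta^{-d/2}\int(w_1^2-w_2^2)\,dx.
\]
So the hypothesis $\|G(z)\|_{-1}\le c\|z\|^2$ of \cite{CRN} fails for the convective term, as does condition (1).

For $d=2$, a change of base space restores condition (1). Fix $1<s<3/2$. By \cite{FM}, $H^s$ embeds in the Sobolev space $W^{s,2}$, and $H^{s-1}=H\cap W^{s-1,2}$ with equivalent norms. Since $W^{s,2}$ is an algebra and $P$ is bounded on $W^{s-1,2}$,
\[
\|P(z\cdot\nabla)w\|_{s-1}\le c\,\|z\otimes w\|_{W^{s,2}}\le c\,\|z\|_s\|w\|_s.
\]
Thus (1) holds with $H^s$ in the role of $H$. Under \eqref{range}, Theorem~\ref{T1}(a) then gives a unique maximal solution of the two-dimensional time-fractional SNSE itself, provided that $z_0$, $C$ and $\hbar$ satisfy its hypotheses relative to this base space.

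\end{document}
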